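# A short proof of the target error bound for joint distribution optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the bound of Courty, Flamary, Habrard and Rakotomamonjy on the target error of a predictor $f$ in unsupervised domain adaptation. Its leading term is the transport cost between the labeled source sample and the target sample labeled by $f$. We prove the bound in three short steps, using no theorem of optimal transport and no convergence rate for empirical measures. The only tool is the bounded differences inequality, whose proof is included. The argument gives an explicit constant and works for all sample sizes. It also replaces a step of the original proof that is not valid as written.

## 1 Introduction

A predictor trained on one distribution is often used on another. In unsupervised domain adaptation, labels are observed for the first distribution, the source, but not for the second, the target. Most guarantees for this problem involve a discrepancy between the domains and the error of a function that predicts well in both [2, 3]. The discrepancy can be a Wasserstein distance between the feature distributions [4]. Joint distribution optimal transport (JDOT) [1] instead compares feature/label distributions, with the predictions of $f$ standing in for the missing target labels.

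Theorem 3.1 of [1] bounds the target error by the empirical JDOT cost, a sampling term of order $N^{-1/2}$, and terms that measure how closely the domains are related. Its proof first bounds the error by the population cost. It then applies the triangle inequality for the Wasserstein distance, and controls the distance from each distribution to its empirical measure by a theorem of Bolley, Guillin and Villani [5]. The multi-source extension in [6] follows the same steps. Chen and Marchand [7] avoid this decomposition through Kantorovich–Rubinstein duality and mutual information, and obtain a related bound in expectation under different assumptions.

**Contributions and outline.** The theorem does not need the empirical measures to be close to the true ones. It only needs the empirical cost not to fall far *below* the population cost. This is elementary: an average of empirical plans is a coupling of the true distributions, and a single observation has little effect on the cost. Section 2 sets the notation and credits these two known facts. Section 3 states the theorem and compares the proofs. The complete proof is in Appendix A.

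## 2 Optimal Transport between Joint Distributions

Let $\Omega$ be a compact metric space of inputs and $\mathcal C\subseteq\mathbb R^q$ a Borel set of labels. All functions are assumed measurable. The source and target distributions on $\Omega\times\mathcal C$ are $\mathcal P_s$ and $\mathcal P_t$, and $\mu_t$ is the input marginal of $\mathcal P_t$. For $f:\Omega\to\mathcal C$, let $\mathcal P_t^f$ be the law of $(x,f(x))$ when $x\sim\mu_t$.

### 2.1 The population transport loss

Let $d:\Omega^2\to[0,D]$ be continuous, for instance the metric of $\Omega$ or its square. As in [1], the loss $\mathcal L:\mathcal C^2\to[0,B]$, with $0<B<\infty$, is symmetric, satisfies the triangle inequality, and is $k$-Lipschitz:
$$|\mathcal L(y,y_1)-\mathcal L(y,y_2)|\le k|y_1-y_2|.$$
For $\alpha\ge0$, the cost of moving $z=(x,y)$ to $z'=(x',y')$ is
$$\mathcal D(z,z')=\alpha\, d(x,x')+\mathcal L(y,y')\in[0,R],\qquad R=\alpha D+B.$$
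With $\Pi$ ranging over the couplings of $\mathcal P_s$ and $\mathcal P_t^f$, the population loss is
$$W=W_1(\mathcal P_s,\mathcal P_t^f)=\inf_\Pi\int\mathcal D\,\mathrm d\Pi .$$

### 2.2 The empirical transport loss

Draw $z_1,\dots,z_{N_s}\sim\mathcal P_s$ and $x'_1,\dots,x'_{N_t}\sim\mu_t$ independently, and put $z'_j=(x'_j,f(x'_j))$. (Appendix C allows the two samples to depend on each other.) Let $\Delta$ be the polytope of nonnegative $N_s\times N_t$ matrices with row sums $1/N_s$ and column sums $1/N_t$. The JDOT objective is
$$\widehat W=W_1(\hat{\mathcal P}_s,\hat{\mathcal P}_t^f)=\min_{\gamma\in\Delta}\sum_{i,j}\gamma_{ij}\,\mathcal D(z_i,z'_j).\tag{1}$$

**Relation to averaged transport plans.** The upward bias $\mathbb E\widehat W\ge W$ is well known; see [9] for the quadratic cost. That an average of small optimal plans is an admissible plan appears in the work of Fatras and co-authors on minibatch transport [10, Proposition 1]. The expected plan is studied further in [11].

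**Relation to concentration of empirical costs.** Weed and Bach [12, Proposition 20] used McDiarmid's inequality [8] to show that an empirical transport cost concentrates around its mean at a dimension-free rate. A two-sample version appears in [13], and a one-sample argument without duality in [14, Proposition 9.21]. We reprove what we need. Our contribution is the observation that these two facts can replace the whole statistical part of the argument in [1].

## 3 The Bound on the Target Error

Write $\mathrm{err}_T(f)=\mathbb E_{(x,y)\sim\mathcal P_t}\mathcal L(y,f(x))$, and define $\mathrm{err}_S$ in the same way from $\mathcal P_s$. The following condition was introduced in [1].

**Definition (Probabilistic Transfer Lipschitzness).** Let $\phi:(0,\infty)\to[0,1]$. A function $f^*$ is $\phi$-PTL with respect to a coupling $\Pi$ if, for every $\lambda>0$, the coupled inputs $x_s,x_t$ satisfy
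$$\Pr\nolimits_\Pi\big[\,|f^*(x_s)-f^*(x_t)|>\lambda\, d(x_s,x_t)\,\big]\le\phi(\lambda).$$

**Theorem 3.1** (the bound of [1], with an explicit constant). *Fix $f:\Omega\to\mathcal C$ and $\lambda>0$, and set $\alpha=k\lambda$. Let $\Pi^*$ be an optimal coupling of $\mathcal P_s$ and $\mathcal P_t^f$. Let $f^*:\Omega\to\mathcal C$ be $\phi$-PTL with respect to $\Pi^*$, with $|f^*(x_1)-f^*(x_2)|\le M$ for all instances $x_1,x_2$. Then, for all $N_s,N_t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\begin{aligned}
\mathrm{err}_T(f)\le{}& W_1(\hat{\mathcal P}_s,\hat{\mathcal P}_t^f)+\sqrt{\frac2{c'}\log\frac2\delta}\left(\frac1{\sqrt{N_s}}+\frac1{\sqrt{N_t}}\right)\\
&+\mathrm{err}_S(f^*)+\mathrm{err}_T(f^*)+kM\phi(\lambda),
\end{aligned}\tag{2}
$$
*where $c'=4/(k\lambda D+B)^2$. If $f^*$ is $\ell$-Lipschitz with respect to $d$, one may also take $c'=4/(k\ell D+B)^2$, which does not involve $\lambda$.*

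The proof is given in Appendix A. The theorem holds for every PTL function $f^*$, so in particular for the Lipschitz minimizer of the joint error chosen in [1]. The last sentence covers the version in the supplement of [1], where $c'$ is chosen before $\lambda$. That version also asks for a minimum sample size, which turns out to be unnecessary.

**Relation to the original proof.** Our first step uses the same ingredients as the first part of [1]. Since only an upper bound is needed, the chain of integral estimates there reduces to one pointwise inequality.

The second part of [1] needs $W_1(\mathcal P_s,\hat{\mathcal P}_s)\le\varepsilon$ with $\varepsilon$ of order $N_s^{-1/2}$. The result quoted from [5] requires $N_s\ge N_0\,\varepsilon^{-(d'+2)}$, where $d'$ exceeds the dimension. For fixed $\delta$, this condition fails for all large $N_s$.

The needed estimate is in fact false in general, for a classical reason [15]. Let the inputs be uniform on $[0,1]^m$, with the Euclidean metric. The cubes of side $(2N_s)^{-1/m}$ centered at the sample points cover at most half the volume. Hence, for every sample,
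$$W_1(\mathcal P_s,\hat{\mathcal P}_s)\ge\tfrac\alpha4\,(2N_s)^{-1/m},$$
which is not $O(N_s^{-1/2})$ when $m\ge3$. A sharper concentration theorem therefore could not repair that route. Our proof never considers this distance.

**Role of the fixed predictor.** Here, as in [1], $f$ is fixed before the samples are drawn. The lack of uniformity in $f$ was noted in the public reviews [16], and it cannot be removed without restricting the hypothesis class. To see this, take uniform inputs on $[0,1]$ and zero labels in both domains, the absolute loss on $\mathcal C=[0,1]$, $f^*=0$ and $M=0$. Some Lipschitz $f$ vanishes on the target sample and has error at least $1/2$. For such $f$, the right side of (2) tends to zero as the samples grow.

## 4 Discussion and conclusion

The JDOT bound follows from a pointwise inequality for the loss, an averaging of optimal matrices, and bounded differences. The last two steps use only that the cost is bounded. They therefore cover the squared Euclidean cost used in the JDOT algorithm, although it is not a metric. Dimension does not appear in the sampling term because its effect is already contained in $\widehat W$, whose bias can be large but is never negative.

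## A Proof of Theorem 3.1

**Step 1: the population bound.** Draw $(z_s,z_t)=((x_s,y_s),(x_t,y_t))$ from $\Pi^*$. Let $E$ be the event $|f^*(x_s)-f^*(x_t)|>\lambda d(x_s,x_t)$, which has probability at most $\phi(\lambda)$. By the assumptions on $\mathcal L$, and since $\alpha=k\lambda$,
$$
\begin{aligned}
\mathcal L(f^*(x_t),y_t)&\le\mathcal L(y_s,f^*(x_t))+\mathcal L(y_s,y_t)\\
&\le\mathcal L(y_s,f^*(x_s))+k|f^*(x_s)-f^*(x_t)|+\mathcal L(y_s,y_t)\\
&\le\mathcal L(y_s,f^*(x_s))+\mathcal D(z_s,z_t)+kM\mathbf 1_E .
\end{aligned}
$$
We have $x_t\sim\mu_t$ and $y_t=f(x_t)$. By the triangle inequality, the left side therefore has expectation at least $\mathrm{err}_T(f)-\mathrm{err}_T(f^*)$. Hence
$$\mathrm{err}_T(f)\le W+\mathrm{err}_S(f^*)+\mathrm{err}_T(f^*)+kM\phi(\lambda).\tag{3}$$

**Step 2: averaging.** Given the samples, let $\gamma$ attain the minimum in (1). For measurability, take the first optimal vertex of $\Delta$ in a fixed order. Pick $(I,J)=(i,j)$ with probability $\gamma_{ij}$.

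Whatever the samples are, $I$ is uniform. Thus $I$ is independent of the samples, and $z_I\sim\mathcal P_s$. In the same way, $z'_J\sim\mathcal P_t^f$. The law of $(z_I,z'_J)$ is therefore a coupling of these two distributions, so
$$W\le\mathbb E\,\mathcal D(z_I,z'_J)=\mathbb E\widehat W.\tag{4}$$

**Step 3: changing one observation.** Replacing $z_i$ changes only row $i$ of the cost matrix, by at most $R$ in each entry. Every $\gamma\in\Delta$ gives that row mass $1/N_s$, so the minimum (1) changes by at most $R/N_s$. Likewise, replacing $z'_j$ changes it by at most $R/N_t$. By the bounded differences inequality (Theorem B.1), with probability at least $1-\delta$,
$$\mathbb E\widehat W\le\widehat W+R\sqrt{\frac12\Big(\frac1{N_s}+\frac1{N_t}\Big)\log\frac1\delta}.\tag{5}$$
For $c'=4/R^2$, the last term is at most the sampling term in (2). Combining (3), (4) and (5) proves (2).

**The constant for $\ell$-Lipschitz $f^*$.** If $\lambda\le\ell$, the second value of $c'$ only weakens the bound. If $\lambda>\ell$, run the three steps with $\ell$ in place of $\lambda$. The event $E$ is then empty, so Step 1 applies to every coupling and gives (3) without its last term. Since $\widehat W$ is nondecreasing in $\alpha$, the resulting bound for $\alpha=k\ell$ implies (2) for $\alpha=k\lambda$. $\square$

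## B Concentration result for bounded differences

We recall the inequality used in Step 3, with its standard proof.

**Theorem B.1** (McDiarmid [8]). *Let $F$ be a function of independent variables $\xi_1,\dots,\xi_n$ that changes by at most $c_i>0$ when only its $i$-th argument changes. Put $s=\sum_i c_i^2$. Then $\Pr[\mathbb EF-F\ge t]\le e^{-2t^2/s}$ for all $t>0$.*

**Proof.** Let $X$ be centered, with values in an interval of length $c$, and let $\psi(\theta)=\log\mathbb Ee^{\theta X}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(\theta)\le c^2/4$, since $\psi''(\theta)$ is the variance of a probability law on the same interval. Thus $\mathbb Ee^{\theta X}\le e^{\theta^2c^2/8}$.

Now write $\mathbb EF-F=\sum_iX_i$, where
$$X_i=\mathbb E[F\mid\xi_1,\dots,\xi_{i-1}]-\mathbb E[F\mid\xi_1,\dots,\xi_i].$$
Given $\xi_1,\dots,\xi_{i-1}$, the variable $X_i$ is centered and, by independence, lies in an interval of length $c_i$. Conditioning successively gives $\mathbb Ee^{\theta(\mathbb EF-F)}\le e^{\theta^2s/8}$. Markov's inequality with $\theta=4t/s$ finishes the proof. $\square$

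## C Samples that depend on each other

This appendix is not used above. It shows that (2) remains true when each sample is i.i.d. but the two samples are arbitrarily dependent. For this variant we pass to the dual problem, as in [7].

The Lipschitz loss extends to the closure of $\mathcal C$, so $\mathcal D$ is a bounded continuous cost on a Polish space. For such costs, Kantorovich duality [17, Theorem 5.10] provides real measurable functions $u,v$ with
$$u(z)=\inf_{z'}\big[\mathcal D(z,z')-v(z')\big],\qquad v(z')=\inf_z\big[\mathcal D(z,z')-u(z)\big],$$
and $W=\int u\,\mathrm d\mathcal P_s+\int v\,\mathrm d\mathcal P_t^f$. Each of $u,v$ takes values in an interval of length $R$, and $u(z)+v(z')\le\mathcal D(z,z')$. Summing this inequality against an optimal $\gamma$ gives
$$W-\widehat W\le\int u\,\mathrm d(\mathcal P_s-\hat{\mathcal P}_s)+\int v\,\mathrm d(\mathcal P_t^f-\hat{\mathcal P}_t^f).$$
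Apply Theorem B.1 to each empirical average, with failure probability $\delta/2$. With probability at least $1-\delta$, the right side is then at most
$$R\sqrt{\frac12\log\frac2\delta}\left(\frac1{\sqrt{N_s}}+\frac1{\sqrt{N_t}}\right),$$
which is the sampling term of (2) for $c'=4/R^2$. This replaces Steps 2 and 3, and the rest of Appendix A is unchanged.
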